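# Entangled versus Separable Passive Helpers: the Two-Qubit Classification, a Nearly Maximal Gap, and Unbounded Entanglement Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karumanchi, Mancini, Winter and Yang showed that the quantum capacity $Q_H$ of a unitary interaction, assisted by a helper who prepares the environment, can exceed the capacity $Q_{H\otimes}$ with a helper restricted to product states. We strengthen this separation in three ways. First, a two-qubit unitary has $Q_H=0$ only if it is a sender-controlled unitary followed by SWAP. For every other two-qubit gate, entanglement across two uses gives positive capacity, which disproves the conjecture $Q_H(\sqrt{\mathrm{SWAP}})=0$. Second, for every sender dimension $d$ and every $\epsilon>0$ there is a unitary, with much larger helper and receiver systems, such that $Q_{H\otimes}\le2+\epsilon$ and $Q_H\ge\log d-\epsilon$. Third, for every $k$ and arbitrarily large $d$ there is a unitary with $Q_H=\Omega(k^{-2}\log d)$ for which every helper state on $k$ uses yields an entanglement-breaking channel.

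## I. Introduction

A noisy channel arises when a signal interacts unitarily with an environment, and the noise depends on the initial state of that environment. In the model of *passive environment assistance* [1], a helper, Helen, chooses this state so that Alice can send quantum information to Bob. The central finding of [1] is that Helen gains by entangling the environments of different uses: there are unitaries with $Q_{H\otimes}=0<Q_H$. For two qubits this was exhibited on two one-parameter families, by evaluating coherent informations numerically.

That work asked which unitaries have $Q_H=0$. It suggested that $\sqrt{\mathrm{SWAP}}$ is one of them, and hence that $\sqrt{\mathrm{SWAP}}$ and SWAP super-activate $Q_H$. The sequel [2, Remark 12] repeats the conjecture and observes that controlled unitaries followed by SWAP have $Q_H=0$. Later work has treated bosonic interactions [3], [4] and their analogues in odd prime dimension [5]. Non-additivity is also known for non-unitary multiple-access channels [6]. To our knowledge, the two-qubit question has remained open, as have the possible size of the separation and the number of uses that Helen may need to entangle.

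Here we determine the two-qubit gates with $Q_H=0$. We then show that the largest gap $Q_H-Q_{H\otimes}$, over unitaries with sender dimension $d$, lies between $\log d-2$ and $\log d$. Finally we show that no fixed entanglement depth suffices for the helper. This last statement differs from the result of Cubitt *et al.* [7] that unboundedly many uses may be needed to detect a quantum capacity. Our sender may use arbitrarily long codes, and the capacity itself is zero for a helper of bounded depth.

The proofs use several existing ideas. For two qubits we use the log-singularity method of Siddhu [8] and of Singh and Datta [9]. Letting Helen deliver entanglement to Bob through a SWAP comes from [1], and undoing controlled noise with entanglement goes back to retro-correctable and rocket channels [10], [11]. Haagerup's inequality [12] was brought to additivity problems by Collins [13], and extended to products of free groups by Collins and Youn [14]; see [15] for recent finite-dimensional results on the Holevo information.

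Section II recalls the capacities. Section III classifies two-qubit unitaries, Section IV gives the nearly maximal gap, and Section V treats entanglement depth. Section VI lists open problems. The Appendix proves a random matrix estimate.

## II. Assisted capacities

All spaces are finite dimensional and logarithms are binary. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for Schatten and $\ell_p$ norms.

A unitary $U:AE\to BF$ and a state $\eta$ on $E^n$ induce the channel
$$\mathcal N_\eta(\rho)=\operatorname{Tr}_{F^n}U^{\otimes n}(\rho\otimes\eta)U^{\dagger\otimes n}.$$
For pure $\eta$ its coherent information is $I_c(\rho;\mathcal N_\eta)=S(B^n)-S(F^n)$. The coding theorem of [1] states that
$$Q_H(U)=\sup_n\max_{\rho,\eta}\frac1n I_c(\rho;\mathcal N_\eta),$$
where $\eta$ ranges over pure states, and that $Q_{H\otimes}(U)$ is the same expression restricted to pure product states. In particular,
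$$\frac1kQ_{H\otimes}(U^{\otimes k})\le Q_H(U)\le\log|A|. \tag{1}$$
The left side is the capacity when Helen entangles only blocks of $k$ uses.

If Helen shares a state on $E^nH$ with Bob, who holds $H$, the capacity is denoted $Q_{EH}$. It is denoted $Q_{EH\otimes}$ when that state is a product over the uses. Both are at least the coherent information of any induced single-use channel $A\to BH$ [1].

**Definition 1.** Following [2], a unitary is *universally entanglement-breaking* if every environment state induces an entanglement-breaking channel. We write $\mathfrak C$ for the set of unitaries
$$U=\sum_i|f_i\rangle^F\langle a_i|^A\otimes T_i^{E\to B},$$
with orthonormal bases $\{a_i\}$, $\{f_i\}$ and unitaries $T_i$.

A universally entanglement-breaking unitary has $Q_{H\otimes}=0$, because tensor products of entanglement-breaking channels are entanglement-breaking. The class $\mathfrak C$ is closed under tensor products. Its members measure Alice's input in a fixed basis, whatever Helen does, so $Q_H=Q_{EH}=0$ on $\mathfrak C$ (cf. [2]).

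A *wire* is a tensor factor $M$ of $E$ that passes unchanged to $B$. Helen can use wires to give Bob half of a maximally entangled state $\Phi^{E_0H}$, where $E_0$ is another part of her input. For a projective measurement $(P_x)$ on the signal and unitaries $u_x$,
$$\Big(\sum_xP_x\otimes u_x^{E_0}\Big)|\psi\rangle|\Phi\rangle=\Big(\sum_xP_x\otimes(u_x^T)^{H}\Big)|\psi\rangle|\Phi\rangle. \tag{2}$$
Thus Bob can undo such a controlled gate if he holds the signal and $H$.

## III. Two-qubit unitaries

We detect positive capacity with the following criterion.

**Lemma 2** (Siddhu [8]; Singh/Datta [9, Thm. 3.1]). *Let $\mathcal N,\widetilde{\mathcal N}$ be complementary channels and $\psi$ a pure input. Let $K_B,K_F$ project onto the kernels of $\mathcal N(\psi)$ and $\widetilde{\mathcal N}(\psi)$. If some state $\chi$ satisfies $\operatorname{Tr}K_B\mathcal N(\chi)>\operatorname{Tr}K_F\widetilde{\mathcal N}(\chi)$, then $\max_\rho I_c(\rho;\mathcal N)>0$.*

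The next normal form makes the kernels easy to find. Inputs are ordered $AE$ and outputs $BF$.

**Lemma 3.** *For every two-qubit unitary $U$ there are orthonormal bases of $A,E,B,F$ in which*
$$\begin{aligned}
U|00\rangle&=|00\rangle,&U|01\rangle&=t|01\rangle+r|10\rangle,\\
U|10\rangle&=m|\varphi\rangle+n|11\rangle,&U|11\rangle&=\mu|\varphi\rangle+\nu|11\rangle,
\end{aligned}$$
*where $t,r\ge0$, $t^2+r^2=1$, $|\varphi\rangle=t|10\rangle-r|01\rangle$, $|\nu|=|m|$ and $|\mu|=|n|$. Moreover:*

1. *if $t=0$, then $U\in\mathfrak C$;*
2. *if $r=0$, then $Q_{H\otimes}(U)=1$;*
3. *if $t>0$ and $m=0$, then $Q_{H\otimes}(U)>0$.*

**Proof.** View $U|\alpha\rangle|\eta\rangle$ as a $2\times2$ matrix and let $q_\alpha(\eta)$ be its determinant. This is a quadratic form in $\eta$. Its discriminant is a homogeneous quartic in $\alpha\in\mathbb C^2$, and so vanishes at some unit vector, which we call $|0\rangle^A$. For this $\alpha$ we have $q_\alpha=\ell^2$, with $\ell$ a linear form, possibly zero.

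Choose a basis of $E$ with $\ell(|0\rangle)=0$. Then $U|00\rangle$ is a product vector, which we call $|00\rangle$. By orthogonality, $U|01\rangle=t|01\rangle+r|10\rangle+g|11\rangle$. The value $q_\alpha(s|0\rangle+|1\rangle)=sg-tr$ cannot depend on $s$, so $g=0$. We make $t,r\ge0$ by changing the phases of $|1\rangle^B$ and $|1\rangle^F$. The remaining two columns of $U$ form an orthonormal basis of $\operatorname{span}\{|\varphi\rangle,|11\rangle\}$, which gives the normal form.

If $t=0$, then $U$ maps $|i\rangle\otimes E$ onto $B\otimes|i\rangle$, so $U\in\mathfrak C$.

If $r=0$, then $U=|0\rangle\langle0|\otimes\mathbb 1+|1\rangle\langle1|\otimes T$ for a unitary $T$. An eigenvector of $T$ induces a noiseless channel.

If $m=0$, then $\nu=0$ and $|n|=|\mu|=1$. Take $\rho=\mathbb 1/2$ and $|\eta\rangle=(|0\rangle+\theta|1\rangle)/\sqrt2$ with $\theta^2=\bar\mu n$. Both outputs have diagonal $(\frac12,\frac12)$, and
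$$\rho^B_{01}=\tfrac r4(\bar\theta-\theta\mu\bar n)=0,\qquad \rho^F_{01}=\tfrac t4(\bar\theta+\theta\mu\bar n)=\tfrac t2\bar\theta.$$
Hence $S(B)=1>S(F)$ when $t>0$. ∎

**Theorem 4.** *For two-qubit unitaries $U$ and $V$, we have $Q_{H\otimes}(U\otimes V)=0$ if and only if both belong to $\mathfrak C$.*

**Proof.** The "if" direction was noted in Section II. For the converse, suppose that they are not both in $\mathfrak C$. Put both in normal form, using primes for the systems and parameters of $V$. By symmetry we may assume $t\ge t'$, and then $t>0$ by Lemma 3. There is nothing to prove if either gate has $Q_{H\otimes}>0$ by itself. So we may also assume
$$r'\ge r>0,\qquad|\nu|=|m|>0,\qquad m'\ne0\ \text{ unless }\ t'=0.$$

Normalization does not affect the test in Lemma 2, so we use unnormalized inputs. For small $\epsilon>0$ and $v\in\mathbb C$, take
$$|\eta\rangle^{EE'}=|10\rangle+\epsilon|01\rangle,\qquad|\psi\rangle^{AA'}=|00\rangle,\qquad|\chi\rangle^{AA'}=\epsilon^{-1}|10\rangle+v|01\rangle.$$
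Write output vectors in the order $|BB';FF'\rangle$. The input $\psi$ produces
$$|00\rangle\otimes\big(t|10\rangle+\epsilon t'|01\rangle\big)+\big(r|10\rangle+\epsilon r'|01\rangle\big)\otimes|00\rangle.$$
Bob's marginal therefore has support spanned by $|00\rangle,|a\rangle$ and kernel spanned by $|11\rangle,|a^\perp\rangle$. The same holds for the environment with $b$ in place of $a$. Up to normalizing factors $1+O(\epsilon^2)$,
$$\begin{aligned}
|a\rangle&=|10\rangle+\epsilon\tfrac{r'}r|01\rangle,&|a^\perp\rangle&=|01\rangle-\epsilon\tfrac{r'}r|10\rangle,\\
|b\rangle&=|10\rangle+\epsilon\tfrac{t'}t|01\rangle,&|b^\perp\rangle&=|01\rangle-\epsilon\tfrac{t'}t|10\rangle.
\end{aligned}$$

Let $P_B=\mathbb 1-K_B$ and $P_F=\mathbb 1-K_F$, and let $\Psi$ be the output for the input $\chi$. By Lemma 2 it suffices to show that
$$\Delta:=\langle\Psi|K_B\otimes\mathbb 1-\mathbb 1\otimes K_F|\Psi\rangle=\|(K_B\otimes P_F)\Psi\|^2-\|(P_B\otimes K_F)\Psi\|^2$$
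is positive. With $z=vm'$, the normal forms give
$$\begin{aligned}
|\Psi\rangle={}&\epsilon^{-1}\big(\mu t|10;00\rangle-\mu r|00;10\rangle+\nu|10;10\rangle\big)\\
&+(mtr'+zrt')|11;00\rangle-(mrt'+ztr')|00;11\rangle\\
&+(mtt'-zrr')|10;01\rangle+(ztt'-mrr')|01;10\rangle\\
&+n\big(t'|10;11\rangle+r'|11;10\rangle\big)+vn'\big(t|01;11\rangle+r|11;01\rangle\big)+O(\epsilon).
\end{aligned}$$
As $\epsilon\to0$, the eight amplitudes entering $\Delta$ have the following limits.

| $K_B\otimes P_F$ | limit | $P_B\otimes K_F$ | limit |
|---|---|---|---|
| $11;00$ | $X_1=mtr'+zrt'$ | $00;11$ | $-X_2=-(mrt'+ztr')$ |
| $a^\perp;b$ | $Y_1=ztt'-mrr'-\nu r'/r$ | $a;b^\perp$ | $Y_2=mtt'-zrr'-\nu t'/t$ |
| $11;b$ | $nr'$ | $a;11$ | $nt'$ |
| $a^\perp;00$ | $-\mu tr'/r$ | $00;b^\perp$ | $\mu rt'/t$ |

The pairs $(X_i,Y_i)$ simplify under an orthogonal transformation:
$$\begin{aligned}
rX_1+tY_1&=t'z-\nu tr'/r,&tX_1-rY_1&=r'(m+\nu),\\
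rX_2+tY_2&=t'(m-\nu),&tX_2-rY_2&=r'z+\nu rt'/t.
\end{aligned}$$
Using $|\mu|=|n|$, we find that $\Delta$ converges to
$$\begin{aligned}
\Delta_0(z)={}&\Big|t'z-\nu\frac{tr'}r\Big|^2-\Big|r'z+\nu\frac{rt'}t\Big|^2\\
&+r'^2|m+\nu|^2-t'^2|m-\nu|^2+|n|^2\Big(\frac{r'^2}{r^2}-\frac{t'^2}{t^2}\Big).
\end{aligned}\tag{3}$$
The last term is non-negative, since $r'\ge r$ and $t'\le t$.

At $z_0=-\nu rt'/(tr')$ the second term vanishes. The first is strictly positive there, and equals
$$|\nu|^2\Big(\frac{rt'^2}{tr'}+\frac{tr'}r\Big)^2\ge4t'^2|\nu|^2\ge t'^2|m-\nu|^2.$$
Hence $\Delta_0(z_0)\ge0$.

If $t'=0$, then $z_0=0$ is attained by $v=0$. Both subtracted squares in (3) vanish, so $\Delta_0(z_0)>0$.

If $t'>0$, then $m'\neq0$, so every $z$ is attained. At $z_0$ the first term has non-zero gradient and the second has zero gradient. Thus $\Delta_0(z)>0$ for some nearby $z$.

In both cases $\Delta>0$ for small $\epsilon$. ∎

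Recall from [1] that two-qubit gates are parametrized, up to local unitaries and complex conjugation, by $\frac\pi2\ge\alpha_x\ge\alpha_y\ge\alpha_z\ge0$. The gates that induce only anti-degradable channels form the tetrahedron $\mathfrak A=\{\alpha_y+\alpha_z\ge\frac\pi2\}$. The two-qubit members of $\mathfrak C$ form its edge $\alpha_x=\alpha_y=\frac\pi2$, which joins DCNOT to SWAP [2].

**Corollary 5.** *For a two-qubit unitary $U$, each of*
$$Q_{H\otimes}(U\otimes U),\quad Q_H(U),\quad Q_{EH\otimes}(U),\quad Q_{EH}(U)$$
*vanishes if and only if $U\in\mathfrak C$. The separation $Q_{H\otimes}(U)=0<Q_H(U)$ holds exactly on $\mathfrak A\setminus\mathfrak C$. Neither $Q_H$ nor $Q_{EH}$ can be super-activated by tensor products of two-qubit unitaries.*

**Proof.** For the first two quantities, use Theorem 4 with $V=U$, together with (1). For the other two, take $V=\mathrm{SWAP}$. This gate discards $A'$ and hands $E'$ to Bob, so $Q_{H\otimes}(U\otimes\mathrm{SWAP})\le Q_{EH\otimes}(U)\le Q_{EH}(U)$.

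On $\mathfrak A$ we have $Q_{H\otimes}=0$ [1]. A qubit channel with qubit environment is anti-degradable if and only if $\lambda_{\max}(\rho^F)\le\lambda_{\max}(\rho^B)$ for the maximally mixed input ([16]; see [1, App. B]). Outside $\mathfrak A$, some helper state therefore gives $S(B)>S(F)$.

The last assertion holds because $\mathfrak C$ is closed under tensor products. ∎

**Example 6.** For $\sqrt{\mathrm{SWAP}}$ we have $t=r=1/\sqrt2$, $m=i$, $\nu=1$ and $n=\mu=0$. For two copies, (3) reads $\Delta_0(z)=-2\operatorname{Re}z$, which is positive at $v=i$. So $Q_H(\sqrt{\mathrm{SWAP}})>0$, contrary to the conjecture in [1], [2].

Corollary 5 also gives $Q_{EH\otimes}(\mathrm{SWAP}^\gamma)>0$ for all $0\le\gamma<1$. The numerics of [1] detected this up to $\gamma\approx0.7662$.

## IV. A nearly maximal gap

By (1), the gap between the two capacities is at most $\log|A|$. To approach this value, we give Helen a wire slightly too small to purify the environment of one use. Pooled over many uses, the wires purify almost all of the environments. Within one use, an expansion property makes the wire nearly useless.

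**Lemma 7.** *Fix $d\ge2$ and $\delta>0$. For all large $N$ there are unitaries $u_1,\dots,u_d$ on $\mathbb C^N$ such that, for all $c\in\mathbb C^d$ and all traceless $X$,*
$$\Big\|\sum_xc_xu_xXu_x^\dagger\Big\|_2\le(2+\delta)\|c\|_2\|X\|_2.$$

**Proof.** Take independent Haar unitaries. For each fixed $c$, Bordenave and Collins [17, Thm. 2] show that the norm of $\sum_xc_x\bar u_x\otimes u_x$, on the complement of the invariant vector, converges almost surely to $\|\sum_xc_x\lambda(g_x)\|$. Here $\lambda$ is the regular representation of the free group on $g_1,\dots,g_d$. This limit is at most $2\|c\|_2$ by Haagerup's inequality [12]. The norms are $\sqrt d$-Lipschitz in $c$, so a finite net makes the bound uniform. ∎

**Theorem 8.** *For every $d\ge2$ and $\epsilon>0$ there is a unitary $U$ with $|A|=d$, the other dimensions depending on $d$ and $\epsilon$, such that*
$$Q_{H\otimes}(U)\le2+\epsilon,\qquad Q_H(U)\ge\log d-\epsilon.$$

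**Proof.** Choose $\delta>0$ with $\log((2+\delta)^2+\delta)\le2+\epsilon$, and an integer $s\ge1$ with $d2^{-s}\le\delta$. Choose $n>s$ so large that $\frac sn\log d\le\epsilon$ and Lemma 7 applies with $N=2^n$. Put $E_0=F=\mathbb C^N$ and $|M|=2^{n-s}$, and define
$$U=\sum_{x=1}^d|x\rangle^{B_0}\langle x|^A\otimes u_x^{E_0\to F}\otimes\mathbb 1^M,\qquad E=E_0M,\quad B=B_0M.$$

*Unrestricted helper.* The wires of $n$ uses carry $n(n-s)$ qubits. Helen makes them maximally entangled with the registers $E_0$ of $n-s$ of these uses. By (2), Bob recovers Alice's input to those uses exactly. Hence $Q_H(U)\ge(1-\frac sn)\log d$.

*Separable helper.* Let $\eta$ be pure on $E_0M$, and let $\kappa$ be its marginal on $E_0$. Then $\operatorname{rank}\kappa\le|M|$. Write $\kappa_x=u_x\kappa u_x^\dagger$ and $p_x=\langle x|\rho|x\rangle$. The environment receives $\sum_xp_x\kappa_x$, which Bob can prepare after measuring $B_0$. So $\mathcal N_\eta$ is degradable. By additivity for degradable channels [18], it suffices to bound the coherent information of one use.

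Let $\sigma^{XF}=\sum_xp_x|x\rangle\langle x|\otimes\kappa_x$. Since $S(B_0M)\le H(p)+S(\kappa)=S(\sigma^{XF})$, we have
$$\begin{aligned}
I_c(\rho;\mathcal N_\eta)&\le-D(\sigma^{XF}\|\mathbb 1\otimes\sigma^F)\\
&\le2\log\operatorname{Tr}\sqrt{\sigma^{XF}}\big(\mathbb 1\otimes\sqrt{\sigma^F}\big)\\
&\le\log\Big\|\sum_x\sqrt{p_x}\,u_x\sqrt\kappa\,u_x^\dagger\Big\|_2^2.
\end{aligned}$$
The second line uses that relative entropy dominates the Petz–Rényi divergence of order $\frac12$. The third is the Cauchy–Schwarz inequality.

Split $\sqrt\kappa$ into its traceless part, whose 2-norm is at most 1, and $\frac{\operatorname{Tr}\sqrt\kappa}{N}\mathbb 1$. Their images are orthogonal. By Lemma 7, the squared norm above is at most
$$(2+\delta)^2+\Big(\sum_x\sqrt{p_x}\Big)^2\frac{(\operatorname{Tr}\sqrt\kappa)^2}N\le(2+\delta)^2+\frac{d|M|}N\le(2+\delta)^2+\delta.$$
Thus $Q_{H\otimes}(U)\le2+\epsilon$. ∎

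## V. Unbounded entanglement depth

For two-qubit gates, blocks of two uses decide whether $Q_H>0$. We now show that no block length does so in general. We need a Haagerup-type inequality in which the *same* matrices act on several tensor factors, because Helen may entangle identical copies of the interaction. It is proved in the Appendix.

**Lemma 9.** *For every $\ell\ge1$ there is a constant $C_\ell$ such that the following holds for all large $d$ and $N=d^{4\ell+1}$. There are unitaries $(u_x)_{x\in\mathbb Z_d}$ on $\mathbb C^N$ satisfying*
$$\Big\|\sum_\xi c_\xi\bigotimes_{i=1}^ju_{x_i'}^\dagger u_{x_i}\Big\|\le C_\ell(\log d)^\ell\,\|c\|_2$$
*for all $1\le j\le\ell$ and all coefficients $c$. The sum runs over tuples $\xi=(x_1,x_1',\dots,x_j,x_j')$ with $x_i\ne x_i'$ for every $i$.*

Fix $k$, take these unitaries for $\ell=3k$, and put $K=C_{3k}(\log d)^{3k}$. Let $A=\mathbb C^d$, $E_0=(\mathbb C^N)^{\otimes3}$ and $\omega=e^{2\pi i/d}$, and define
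$$W=\frac1d\sum_{x,y,z\in\mathbb Z_d}\omega^{y(z-x)}|z\rangle\langle x|\otimes u_x\otimes u_y\otimes u_z.$$
This is a product of three controlled unitaries, with controls in the computational, Fourier and computational bases. Each acts on its own factor of $E_0$. Alternating these bases is a known way to scramble a system; see [19].

Given a factorization $d=br$, identify $z$ with a pair $(\beta,f)\in[b]\times[r]$. Bob receives the register $B_0$ holding $\beta$. The environment output $F$ consists of $E_0$ and the register holding $f$. Finally, add a wire of dimension $w\ge1$ and set $U=W\otimes\mathbb 1^M$.

**Proposition 10.** *If $(8w)^kK\le\sqrt r$, then $U^{\otimes k}$ is universally entanglement-breaking.*

**Proof.** We show that every induced Choi operator is separable. We use the theorem of Gurvits and Barnum [20]: on any bipartite space, $\mathbb 1+Y$ is separable if $Y$ is Hermitian and $\|Y\|_2\le1$.

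*One use.* For an operator $X$ on $E_0$, define an operator on $RB_0$, where $R\cong A$, by
$$\Lambda(X)=b\sum_{x,x'}|x\rangle\langle x'|^R\otimes\operatorname{Tr}_FW\big(|x\rangle\langle x'|\otimes X\big)W^\dagger.$$
With $z=(\beta,f)$ and $z'=(\beta',f)$, its entries are
$$\langle x\beta|\Lambda(X)|x'\beta'\rangle=\frac1{rd}\sum_{f,y,y'}\omega^{y(z-x)-y'(z'-x')}\operatorname{Tr}X\big(u_{x'}^\dagger u_x\otimes u_{y'}^\dagger u_y\otimes u_{z'}^\dagger u_z\big). \tag{4}$$

Sort the terms by the set $\tau\subseteq\{1,2,3\}$ recording which of the pairs $(x,x')$, $(y,y')$, $(z,z')$ have unequal members. This gives $\Lambda=\sum_\tau\Lambda_\tau$. Each $\Lambda_\tau$ preserves Hermiticity, and $\Lambda_\emptyset(X)=(\operatorname{Tr}X)\mathbb 1$.

For $\tau\ne\emptyset$, let $G_\tau(X)$ be the array of traces in (4), indexed by the unequal pairs only. If $1\notin\tau$, then $\Lambda_\tau(X)$ is block diagonal in $x$. If $1\in\tau$, we regard it as a single block. We claim:

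> Each block is the image of $G_\tau(X)$ under a fixed linear map of norm at most $r^{-1/2}$, from $\ell_2$ to the Hilbert–Schmidt norm.

To prove this, write the entries of $\Lambda_\tau(X)$ as $\frac1r\sum_fh(x,x',z,z')$, where $h$ vanishes on tuples incompatible with $\tau$. On compatible tuples it is as follows.

- If $2\notin\tau$, then $h$ is $\delta_{z-x,z'-x'}$ times an entry of $G_\tau$.
- If $2\in\tau$, extend $G_\tau$ by zero to $y=y'$ and apply the unitary Fourier transform in $(y,y')$. Then $h$ is an entry of the transformed array, at frequencies $(z-x,z'-x')$.

By Cauchy–Schwarz, the squared 2-norm of a block is at most $\frac1r\sum|h|^2$, summed over the tuples belonging to that block. It remains to check that no array entry is used twice.

The pair $(x,x')$ is either part of the array index or fixed by the block. The pair $(z,z')$ is part of the index if $3\in\tau$, and is determined by the frequencies if $2\in\tau$. In the remaining case $\tau=\{1\}$, we have $z=z'$ and $x\ne x'$, so $h=0$. This proves the claim.

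*Several uses.* For $\boldsymbol\tau=(\tau_1,\dots,\tau_k)$, not all empty, consider $\Lambda_{\boldsymbol\tau}=\bigotimes_i\Lambda_{\tau_i}$. Its output is the identity on the uses with $\tau_i=\emptyset$, tensored with an operator on the other uses. That operator is block diagonal in those $x_i$ for which $1\notin\tau_i$.

Each block is obtained from the joint array of traces by a tensor product of the maps in the claim, which again has norm at most $r^{-1/2}$. The joint array involves between 1 and $3k$ factors $\mathbb C^N$. By Lemma 9 and duality, its $\ell_2$ norm is at most $K\|X\|_1$. Therefore every block of $\Lambda_{\boldsymbol\tau}(X)$ has 2-norm at most $Kr^{-1/2}\|X\|_1$, for every operator $X$ on $E_0^k$.

*The wires.* By convexity we may take Helen's state to be pure. Write its Schmidt decomposition as
$$|\eta\rangle=\sum_{j=1}^{D}\sqrt{\lambda_j}\,|e_j\rangle^{E_0^k}|j\rangle^{M^k},\qquad D\le w^k.$$
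Up to normalization and conjugation by $\sum_j\sqrt{\lambda_j}|j\rangle\langle j|$ on Bob's side, the Choi operator of $\mathcal N_\eta$ is
$$J=\mathbb 1+\sum_{\boldsymbol\tau}Y_{\boldsymbol\tau},\qquad Y_{\boldsymbol\tau}=\sum_{j,j'=1}^D\Lambda_{\boldsymbol\tau}\big(|e_j\rangle\langle e_{j'}|\big)\otimes|j\rangle\langle j'|.$$
Here $M^k$ is restricted to the span of the $|j\rangle$, and the first sum has $8^k-1$ terms.

Each $Y_{\boldsymbol\tau}$ is Hermitian, and its blocks have 2-norm at most $DKr^{-1/2}\le8^{-k}$. The blocks are labelled by basis states of reference systems. Applying [20] to each block shows that $\mathbb 1+8^kY_{\boldsymbol\tau}$ is separable across $R^k:B_0^kM^k$. Since $J$ is the average of these operators and $\mathbb 1$, it is separable too. ∎

**Theorem 11.** *Fix $k\ge1$.*

*(a) For arbitrarily large $d$ there is a unitary $U$ with $|B|\le|A|=d$ such that $U^{\otimes k}$ is universally entanglement-breaking, and*
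$$Q_{H\otimes}(U^{\otimes k})=0,\qquad Q_H(U)\ge\frac{\log d}{1053\,k^2}.$$

*(b) For every sufficiently large power of two $d$ there is a unitary $W$ with $|B|\le|A|=d$ such that $W^{\otimes k}$ is universally entanglement-breaking, and*
$$Q_{EH\otimes}(W)\ge\log d-12k\log\log d-O_k(1).$$

**Proof.** Suppose that $E_0$ is maximally entangled with a system $H$ held by Bob, and that Alice's input to $W$ is maximally mixed. By (2), each of the three controlled gates can be moved from $E_0$ to $H$. The signal and $H$ thus remain jointly maximally mixed, so $S(B_0H)=\log(bN^3)$. As $|F|=rN^3$,
$$I_c=S(B_0H)-S(F)\ge\log(b/r). \tag{5}$$

For (b), take $w=1$ and let $r$ be the least power of two with $r\ge64^kK^2$. For large $d$ it divides $d$. Proposition 10 applies, and (5) gives
$$Q_{EH\otimes}(W)\ge\log d-2\log r=\log d-12k\log\log d-O_k(1).$$

For (a), let $w$ be a large integer and put
$$r=w^{2k+1},\qquad b=r^2,\qquad d=w^{6k+3}.$$
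Then $|B|=bw\le d$. The hypothesis of Proposition 10 becomes $8^kK\le\sqrt w$. It holds for large $w$, because $K=O_k((\log w)^{3k})$.

Now use $U$ a total of $n=3(6k+3)(12k+1)$ times. The wires have joint dimension $w^n=N^3$, so Helen can make them maximally entangled with $E_0$ of the first use. Alice sends a maximally mixed state into that use. All remaining inputs are pure and uncorrelated, and contribute zero coherent information. By (5),
$$Q_H(U)\ge\frac{\log r}{n}=\frac{\log d}{27(2k+1)(12k+1)}\ge\frac{\log d}{1053\,k^2}.\qquad∎$$

## VI. Conclusion

Among two-qubit gates, an entangled helper activates the whole tetrahedron $\mathfrak A$ except for one edge. For general unitaries, her advantage can be nearly the full size of Alice's input, and she may have to entangle arbitrarily many uses before any quantum information passes. The following questions remain open.

- Can $Q_H$ be super-activated by unitaries in higher dimensions? Corollary 5 excludes only two-qubit examples, including the candidate proposed in [1].
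- Can a unitary have $Q_{H\otimes}=0$ and $Q_H=(1-o(1))\log|A|$? Theorem 8 attains this rate without an exact zero. Theorem 11(a) has an exact zero but attains only a constant fraction of $\log|A|$.
- How large is $Q_H$ on $\mathfrak A\setminus\mathfrak C$? Theorem 4 proves positivity without giving a rate.

## Appendix: Proof of Lemma 9

Let the $u_x$ be independent Haar unitaries, and write $\mathbb E_x$ for the average over $u_x$ alone. Constants $C$ depend only on $\ell$ and may change from line to line. We use three standard facts.

1. *Weingarten formula* [21]. The operator $\mathbb E[u^{\otimes a}\otimes(u^\dagger)^{\otimes a'}]$ vanishes if $a\ne a'$. If $a=a'$, it is a combination of $(a!)^2$ permutations of tensor factors with coefficients $O_a(N^{-a})$. Its norm is therefore at most $C/N$ for $1\le a+a'\le\ell$.
2. *Uniform smoothness* [22], [23]. If $p\ge2$, $X$ is a fixed matrix and $\mathbb EY=0$, then $\mathbb E\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\mathbb E\|Y\|_p^2$.
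3. *Concentration* [24]. If $g$ is $L$-Lipschitz on $\mathrm U(N)^d$ for the $\ell_2$-sum of Hilbert–Schmidt metrics, then $\Pr\{g\ge\mathbb Eg+1\}\le e^{-c_0N/L^2}$, with an absolute constant $c_0>0$.

Fix $j\le\ell$ and $c$ with $\|c\|_2=1$, so that $\|c\|_1\le d^j$. Write $T_\xi=\bigotimes_iu_{x_i'}^\dagger u_{x_i}$, and let $S(\xi)$ be the set of indices occurring in $\xi$.

*Centering.* Let $x\in S(\xi)$. Since $x_i\ne x_i'$, the matrix $u_x$ or its adjoint occurs at most once in each tensor factor. After reordering the factors,
$$T_\xi=V_1\big(u_x^{\otimes a}\otimes(u_x^\dagger)^{\otimes a'}\otimes\mathbb 1\big)V_2,$$
where $a+a'\ge1$ and the unitaries $V_1,V_2$ do not involve $u_x$. Fact 1 gives $\|\mathbb E_xT_\xi\|\le C/N$, for all values of the other unitaries. Hence
$$T_\xi^\circ=\prod_{x\in S(\xi)}(1-\mathbb E_x)\,T_\xi$$
satisfies $\|T_\xi^\circ\|\le4^j$ and $\|T_\xi^\circ-T_\xi\|\le C/N$. Replacing $\sum_\xi c_\xi T_\xi$ by $Z=\sum_\xi c_\xi T_\xi^\circ$ thus changes its norm by at most $Cd^j/N\le C$.

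*Expected norm.* Write $Z=\sum_SZ_S$, where $Z_S$ collects the terms with $S(\xi)=S$. The matrix $Z_S$ depends only on $(u_x)_{x\in S}$, and $\mathbb E_xZ_S=0$ for $x\in S$.

Apply Fact 2 to $\sum_{S\not\ni x}Z_S+\sum_{S\ni x}Z_S$, conditionally on all unitaries except $u_x$. Repeating this on each resulting part, for each $x$ in turn, yields
$$\mathbb E\|Z\|_p^2\le\sum_S(p-1)^{|S|}\,\mathbb E\|Z_S\|_p^2.$$
Take $p=\log N$, so that $\|T_\xi^\circ\|_p\le N^{j/p}4^j=8^j$. Each $S$ has at most $2j$ elements and arises from at most $(2j)^{2j}$ tuples. Therefore $\mathbb E\|Z\|^2\le Cp^{2j}$, and
$$\mathbb E\Big\|\sum_\xi c_\xi T_\xi\Big\|\le C(\log d)^\ell.$$

*Uniformity.* As a function of the unitaries, this norm is $2jd^j$-Lipschitz. By Fact 3, it exceeds its mean by 1 with probability at most $\exp(-c_0d^{2\ell+1}/4\ell^2)$. The unit sphere of coefficients has a $\frac12$-net with at most $5^{2d^{2\ell}}$ points. For large $d$, a union bound gives one choice of unitaries that works for every net point and every $j\le\ell$. Passing from the net to the sphere costs a factor of 2. ∎
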